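# A Three-Quarter Law for Sparse-Spectrum Trading Positions under Gaussian Estimation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear trading position with sparse spectrum (LTPSS) adds a nuclear norm penalty to the principal portfolio model. However, its advantage over the unpenalized closed-form position has only been measured in backtests. We determine how large this advantage in expected return can be. We assume that the estimated $N\times N$ prediction matrix has separable Gaussian noise, whose two covariance factors have condition numbers at most a fixed $\kappa>2$. If the closed-form position earns at most $\mu$ noise units, the largest return of LTPSS over all such markets and all non-random penalty levels has exact order
$$\mu+\min\{\sqrt N\mu,\ (\sqrt N\mu)^{3/4}\}.$$
The upper bound comes from a dimension-free inequality that holds for all positive definite covariance factors. In the same generality, LTPSS with an independent half-Cauchy penalty level never beats the closed-form position. We also construct markets where non-monotone spectral energies beat every non-random penalty level by a power of $N$.

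## 1 Introduction

A linear trading position (LTP) is a matrix that turns the signals of $N$ assets into holdings. Kelly et al. [2023] show that the best LTP under a spectral norm constraint is the sum of the principal portfolios (PPs) of the prediction matrix. Since this matrix must be estimated, Lai and Yang [2025] propose LTPSS, which penalizes the nuclear norm of the position. They give a convergent solver, and report higher mean returns than the closed-form position (LTP-CF) on most of their data sets.

However, their theory concerns the in-sample objective. It does not say how much a sparse spectrum can earn out of sample, how precisely the penalty must be tuned, or whether other spectral energies can do better. We study these questions under Gaussian estimation noise.

**Why discarding PPs can pay.** Suppose that one signal and one asset have three times the variance of the others. Estimation noise alone then creates two large singular values at almost the same location. If this signal predicts this asset, the two values are pushed apart. The upper PP earns money and the lower PP loses almost as much. LTP-CF holds both, while a threshold between them keeps only the profitable one. Section 4 makes this precise.

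There are two **main difficulties** in showing that this effect is the best possible. **1.** The LTPSS position is discontinuous in the data, and the threshold may lie in a cluster of any size. **2.** The largest gains occur far below the scale resolved by limiting spectral distributions.

We offer the following contributions, all in the Gaussian model of Definition 1. Penalty levels may depend on the true market, but not on the sample.

**1.** We prove a ceiling on the expected return of LTPSS that does not involve $N$ and is sharp up to an absolute constant (Theorem 4).

**2.** We show that a half-Cauchy penalty level never beats LTP-CF. Hence a gain that survives a relative change $\epsilon$ in the penalty is at most a factor $\pi(1+1/\epsilon)$ (Theorem 5).

**3.** For condition numbers at most a fixed $\kappa>2$, we find the order of the best LTPSS return at every level of the LTP-CF return (Theorem 6). The largest gain factor is $\Theta(\sqrt N)$, and no energies computed from the singular values exceed this order.

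**4.** For $\kappa>2$ and large $N$, we construct markets where non-monotone energies beat every LTPSS by a factor of order at least $N^{1/8}/(\log N)^{1/4}$ (Theorem 8).

## 2 Preliminaries and Related Works

### 2.1 Linear Trading Position with Sparse Spectrum

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The length of a vector is $|\cdot|$, and $\langle L,X\rangle:=\operatorname{tr}(L^\top X)$.

Let $S_t,R_{t+1}\in\mathbb R^N$ be the signals and returns. The prediction matrix and its estimator are
$$\Pi:=\mathbb E[R_{t+1}S_t^\top],\qquad \hat\Pi:=\frac1T\sum_{\tau=t-T}^{t-1}R_{\tau+1}S_\tau^\top .$$
Put $M:=\Pi^\top$ and $X:=\hat\Pi^\top$. A fixed position $L$ earns $\mathbb E[S_t^\top LR_{t+1}]=\langle L,M\rangle$. For $\eta\geqslant0$, the model of Lai and Yang [2025] is
$$\varphi_\eta(X):=\max_{\|L\|_2\leqslant1}\ \langle L,X\rangle-\eta\|L\|_* .\tag{LTPSS}$$
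The case $\eta=0$ is LTP-CF.

Let $X=\sum_k\sigma_ku_kv_k^\top$ be a singular value decomposition with $\sigma_1\geqslant\dots\geqslant\sigma_N$. The matrices $u_kv_k^\top$ are the PPs. We use three nested classes of positions $L=\sum_k\lambda_ku_kv_k^\top$.

- In a **spectral rule**, each energy $\lambda_k\in[-1,1]$ is a measurable function of $(\sigma_1,\dots,\sigma_N)$. This includes keeping the first few PPs.
- In a **filter**, $\lambda_k=h(\sigma_k)$ for a non-random function $h$.
- In a **monotone filter**, $h$ is also non-decreasing with values in $[0,1]$.

### 2.2 Gaussian Market

**Definition 1.** A *market* is a triple $(M,A,B)$ of real $N\times N$ matrices with $A,B$ symmetric positive definite. The investor observes
$$X=M+Z,\qquad Z:=AGB,$$
where $G$ has independent standard Gaussian entries. The *expected return* of a rule is $\mathbb E\langle L(X),M\rangle$. We set
$$F:=\|M\|_F,\qquad D:=\|A^{-1}MB^{-1}\|_F .$$
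A *$\kappa$-market* satisfies $I\preceq A^2\preceq\kappa I$ and $I\preceq B^2\preceq\kappa I$. In that case $D\leqslant F$.

This model is exact for the regression $R_{\tau+1}=\Theta S_\tau+\varepsilon_{\tau+1}$ with independent $\mathcal N(0,\Sigma_\varepsilon)$ errors and a fixed design. Here the signals in the window have empirical second moment $\Sigma_S$, and the traded signal is independent of the errors and has the same second moment. Then
$$M=\Sigma_S\Theta^\top,\qquad A=T^{-1/2}\Sigma_S^{1/2},\qquad B=\Sigma_\varepsilon^{1/2}.$$
The number $D^2/T$ is the mean squared conditional Sharpe ratio of the tangency portfolio. If $\Sigma_S$ and $\Sigma_\varepsilon$ have condition numbers at most $\kappa$, we obtain a $\kappa$-market by measuring returns in the *noise unit* $\sqrt{\lambda_{\min}(\Sigma_S)\lambda_{\min}(\Sigma_\varepsilon)/T}$.

### 2.3 Related Works

Firoozye et al. [2022] discuss the in-sample bias of related portfolios. Benaych-Georges et al. [2019] estimate the quantities $u_k^\top Mv_k$ for large cross-covariance matrices. Donoho et al. [2020], Su and Wu [2022], and Zhang and Mondelli [2024] study low-rank denoising under correlated noise. The results on estimation in these works are asymptotic. To our knowledge, no earlier work determines the possible gain in expected return from a sparse spectrum. The general bound from Hölder's inequality is $\|M\|_*\leqslant\sqrt NF$.

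Several of our tools are borrowed. Theorem 3 is a Wegner-type estimate, closest to those of Aizenman et al. [2017]. Its proof combines the Gaussian circle argument of Kane [2011] with the random test vector of Sankar et al. [2006]. The positivity in Theorem 5 is an instance of the phenomenon in [Anderson, 1955]. Outliers caused by covariance spikes are known from [Baik et al., 2005; Ding and Yang, 2019]. Our examples make a row outlier collide with a column outlier.

## 3 Methodology

We study the expected return as a curve in $\eta$. First, this curve is non-negative and has area $F^2$. Second, its slope is at most $D$, which limits its height. Third, we compare it with its value at $\eta=0$.

Spectral rules commute with orthogonal changes of basis, so we may assume $A=\operatorname{diag}(a_1,\dots,a_N)$. The rows of $X$ are then independent vectors $x_i\sim\mathcal N(m_i,a_i^2B^2)$, where $m_i$ are the rows of $M$.

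### 3.1 The Return Curve

Define
$$L_\eta(X):=\sum_{\sigma_k>\eta}u_kv_k^\top,\qquad \mathcal R(\eta)=\mathcal R(\eta;M):=\mathbb E\langle L_\eta(M+Z),M\rangle,$$
$$\Phi_\eta(M):=\mathbb E\varphi_\eta(M+Z)-\mathbb E\varphi_\eta(Z).$$

**Proposition 2.** *In every market:*

*(a) $\varphi_\eta(X)=\sum_k(\sigma_k-\eta)_+$, and $L_\eta(X)$ is almost surely the unique solution of (LTPSS).*

*(b) $0\leqslant\Phi_\eta(M)\leqslant\mathcal R(\eta;M)$. Moreover, $\mathbb E\langle L_\eta(X),M'\rangle\leqslant\Phi_\eta(M+M')$ for every $M'$.*

*(c) $\int_0^\infty\mathcal R(\eta)\,d\eta=F^2$.*

*Proof.* **Part (a):** By von Neumann's trace inequality, the objective is at most
$$\sum_k\sigma_k(L)(\sigma_k-\eta)\leqslant\sum_k(\sigma_k-\eta)_+,$$
and $L_\eta$ attains this value. As a maximum of affine functions, $\varphi_\eta$ is convex and $1$-Lipschitz in the nuclear norm, and every maximizer is a subgradient. A convex function is differentiable almost everywhere, which gives uniqueness.

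**Part (b):** $\Phi_\eta$ is convex and even with $\Phi_\eta(0)=0$, so it is non-negative. Now take expectations in
$$\langle L_\eta(X),H\rangle\leqslant\varphi_\eta(X+H)-\varphi_\eta(X)$$
with $H=-M$ and with $H=M'$.

**Part (c):** We have $\int_0^\infty L_\eta(X)\,d\eta=X$ and $\mathbb E\langle X,M\rangle=F^2$. ∎

Thus the exact LTPSS solution has only the energies $0$ and $1$. A monotone filter is almost surely a mixture of the positions $L_\eta$ with total weight at most one. Hence **every upper bound on $\sup_\eta\mathcal R(\eta)$ holds for all monotone filters**.

### 3.2 A Dimension-free Ceiling

**Theorem 3.** *In every market, for every non-random matrix $H$ and every interval $\mathcal I\subset(0,\infty)$ of length $|\mathcal I|$,*
$$\mathbb E\sum_{\sigma_k\in\mathcal I}|u_k^\top Hv_k|\leqslant|\mathcal I|\,\|A^{-1}HB^{-1}\|_F .$$

*Proof.* Fix a unit vector $e$. Write $G=G_\perp+eg^\top$, where $g:=G^\top e$ is standard Gaussian and independent of $G_\perp$. Let $g'$ be an independent copy of $g$. For $t\in[0,2\pi)$ put
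$$g_t:=g\cos t+g'\sin t,\qquad X_t:=M+A(G_\perp+eg_t^\top)B .$$
For each $t$, the matrix $X_t$ has the law of $X$, and $\dot g_t$ is standard Gaussian and independent of $X_t$.

We first count crossings of a level $s$. Choose a left orthonormal basis whose first vector is parallel to $Ae$. In this basis only the first row $x$ of $X_t$ moves, and it is affine in $(\cos t,\sin t)$. Since
$$\det(W+xx^\top)=\det W+x^\top\operatorname{adj}(W)x,$$
the function $t\mapsto\det(X_t^\top X_t-s^2I)$ is a trigonometric polynomial of degree at most two. It has at most four zeros unless it vanishes identically, which requires $s$ to be a singular value of $X_0$.

The discriminant of the characteristic polynomial of $X_t^\top X_t$ is also a trigonometric polynomial, almost surely non-zero at $t=0$. So repeated singular values occur at only finitely many $t$. Consequently, for all but finitely many $s$, at most four pairs $(k,t)$ satisfy $\sigma_k(X_t)=s$. The area formula for Lipschitz functions gives
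$$\int_0^{2\pi}\sum_{\sigma_k(X_t)\in\mathcal I}\Big|\frac{d}{dt}\sigma_k(X_t)\Big|\,dt\leqslant4|\mathcal I| .\tag{1}$$

At a simple non-zero singular value, the derivative is $(u_k^\top Ae)(\dot g_t^\top Bv_k)$. Given $X_t$, its mean absolute value is $\sqrt{2/\pi}\,|e^\top Au_k|\,|Bv_k|$. Taking expectations in (1) yields
$$\mathbb E\sum_{\sigma_k\in\mathcal I}|e^\top Au_k|\,|Bv_k|\leqslant\sqrt{2/\pi}\,|\mathcal I|\,|e| .\tag{2}$$
By homogeneity, (2) holds for every vector $e$.

Let $\tilde H:=A^{-1}HB^{-1}$. Take $e=\tilde H\xi$ with an independent standard Gaussian vector $\xi$, and average (2) over $\xi$. This gives
$$\mathbb E\sum_{\sigma_k\in\mathcal I}|\tilde H^\top Au_k|\,|Bv_k|\leqslant|\mathcal I|\,\mathbb E|\tilde H\xi|\leqslant|\mathcal I|\,\|\tilde H\|_F .$$
Finally, $|u_k^\top Hv_k|=|(Au_k)^\top\tilde H(Bv_k)|\leqslant|\tilde H^\top Au_k|\,|Bv_k|$. ∎

**Theorem 4.** *In every market, every spectral rule has expected return at most $FD$. Moreover, $\mathcal R$ is $D$-Lipschitz, and*
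$$0\leqslant\mathcal R(\eta)\leqslant F\min\{D,\sqrt{2D}\},\qquad\forall\eta\geqslant0 .\tag{3}$$

*Proof.* Let $l_i$ be the $i$-th row of a spectral rule. It has length at most one, and it is odd in $x_i$ when the other rows are fixed. Therefore replacing the mean of $x_i$ by $-m_i$ changes the sign of $\mathbb E[l_i^\top m_i]$. The two laws of $x_i$ have total variation distance at most $\min\{1,|\tilde m_i|\}$, where $\tilde m_i:=B^{-1}m_i/a_i$. Hence
$$\mathbb E\langle L,M\rangle\leqslant\sum_i|m_i|\min\{1,|\tilde m_i|\}\leqslant FD .\tag{4}$$

Theorem 3 with $H=M$ shows that $\mathcal R$ is $D$-Lipschitz. For $M\neq0$, Proposition 2 then gives
$$F^2\geqslant\int_0^{\mathcal R(\eta)/D}\big(\mathcal R(\eta)-Dz\big)\,dz=\frac{\mathcal R(\eta)^2}{2D}. \qquad∎$$

In the regression of Section 2.2, $\sqrt D$ grows only like $T^{1/4}$. If the traded signal has a different second moment, the return is evaluated against another matrix $M'$. By Proposition 2(b), the upper bound in (3) then holds with $F$ and $D$ computed from $M+M'$.

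### 3.3 Comparison with the Closed-form Position

**Theorem 5.** *In every market:*

*(a) For every $y>0$,*
$$\frac2\pi\int_0^\infty\frac{y}{y^2+\eta^2}\,\mathcal R(\eta)\,d\eta\leqslant\mathcal R(0).$$
*For $\eta,\epsilon>0$, the average of $\mathcal R$ over $[\eta,(1+\epsilon)\eta]$ is at most $\pi(1+1/\epsilon)\mathcal R(0)$.*

*(b) Let $s_k$ be the singular values of $M$, and let $\nu:=\sqrt N\|A\|_2\|B\|_2$. Then*
$$\mathcal R(0)\geqslant\sum_k\frac{s_k^2}{s_k+3\nu}.$$

*Proof.* Put
$$J(y):=\mathbb E\langle X(y^2I+X^\top X)^{-1},M\rangle,\qquad K_i:=\Big(y^2I+\sum_{j\ne i}x_jx_j^\top\Big)^{-1}.$$
Integration of the filter $\sigma/(y^2+\sigma^2)$ and the Sherman–Morrison formula give
$$\mathcal R(0)=\frac2\pi\int_0^\infty J(y)\,dy,\qquad J(y)=\sum_i\mathbb E\,\frac{m_i^\top K_ix_i}{1+x_i^\top K_ix_i}.\tag{5}$$

Let $x\sim\mathcal N(m,V)$ and fix $K\succ0$. Tilting this law by $e^{-tx^\top Kx}$ gives a Gaussian law with mean $(I+2tVK)^{-1}m$. Since $(1+q)^{-1}=\int_0^\infty e^{-t(1+q)}dt$, we obtain
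$$\mathbb E\,\frac{m^\top Kx}{1+x^\top Kx}=\int_0^\infty e^{-t}\,\mathbb E\big[e^{-tx^\top Kx}\big]\;m^\top(K^{-1}+2tV)^{-1}m\,dt .\tag{6}$$
As $K_i$ is independent of $x_i$, this shows $J\geqslant0$.

**Part (a):** For $\sigma>0$,
$$1-\frac2\pi\int_0^\sigma\frac{y\,d\eta}{y^2+\eta^2}=\frac2\pi\int_0^y\frac{\sigma\,dz}{z^2+\sigma^2}.$$
Use both sides as filters. The difference between $\mathcal R(0)$ and the half-Cauchy average is then $\frac2\pi\int_0^yJ(z)\,dz\geqslant0$. For the second claim, take $y=(1+\epsilon)\eta$. We have $\mathcal R\geqslant0$, and $y/(y^2+z^2)\geqslant1/(2y)$ for $0\leqslant z\leqslant y$. So the integral of $\mathcal R$ over the interval is at most $\pi y\mathcal R(0)$.

**Part (b):** Condition on $K_i$, and put
$$V:=a_i^2B^2,\qquad b:=m_i^\top K_im_i,\qquad \tau:=\operatorname{tr}(K_iV)\leqslant\nu^2/y^2.$$
Jensen's inequality gives $\mathbb Ee^{-tx_i^\top K_ix_i}\geqslant e^{-t(b+\tau)}$. Also,
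$$K_i^{-1}+2tV\preceq(1+2t\tau)K_i^{-1}\preceq e^{2t\tau}K_i^{-1}.$$
Thus (6) is at least
$$\frac b{1+b+3\tau}\geqslant\frac1{1+3\tau}\cdot\frac b{1+b}\geqslant\frac{y^2}{y^2+3\nu^2}\;m_i^\top(K_i^{-1}+m_im_i^\top)^{-1}m_i .$$

We have $\mathbb E[K_i^{-1}+m_im_i^\top]\preceq(y^2+\nu^2)I+M^\top M$. Matrix inversion is operator convex and order reversing, so summing over $i$ gives
$$J(y)\geqslant\frac{y^2}{y^2+3\nu^2}\sum_k\frac{s_k^2}{y^2+\nu^2+s_k^2}.$$
For $p,q>0$,
$$\frac2\pi\int_0^\infty\frac{y^2\,dy}{(y^2+p^2)(y^2+q^2)}=\frac1{p+q}.$$
The claim follows from $\sqrt3\,\nu+\sqrt{\nu^2+s_k^2}\leqslant s_k+3\nu$. ∎

### 3.4 The Three-quarter Law

Let $\Gamma_{N,\kappa}(\mu)$ be the supremum of $\mathcal R(\eta)$ over all $\eta\geqslant0$ and all $\kappa$-markets of dimension $N$ with $\mathcal R(0)\leqslant\mu$.

**Theorem 6.** *For each $\kappa>2$ there is $c_\kappa>0$ such that, for all $N\geqslant1$ and $\mu>0$,*
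$$c_\kappa\leqslant\frac{\Gamma_{N,\kappa}(\mu)}{\mu+\min\{\sqrt N\mu,(\sqrt N\mu)^{3/4}\}}\leqslant16\kappa .$$
*Moreover, every spectral rule in a $\kappa$-market earns at most $4\kappa\sqrt N\,\mathcal R(0)$. Both upper bounds hold for all $\kappa\geqslant1$.*

For fixed $\kappa>2$, this gives three regimes.

| Return level of LTP-CF | Order of the best gain $\Gamma_{N,\kappa}(\mu)/\mu$ |
|---|---|
| $\mu\leqslant N^{-1/2}$ | $\sqrt N$ |
| $N^{-1/2}\leqslant\mu\leqslant N^{3/2}$ | $(N^{3/2}/\mu)^{1/4}$ |
| $\mu\geqslant N^{3/2}$ | $1$ |

*Proof.* **Upper bounds:** Here $\sqrt N\leqslant\nu\leqslant\kappa\sqrt N$. Split the singular value decomposition as $M=M_1+M_2$, where $M_1$ contains the singular values above $\nu$. Theorem 5(b) gives
$$\nu\|M_1\|_*+\|M_2\|_F^2\leqslant4\nu\mathcal R(0).\tag{7}$$
By Proposition 2(b) and the Lipschitz property of $\varphi_\eta$,
$$\mathcal R(\eta;M)\leqslant\Phi_\eta(2M)\leqslant2\|M_1\|_*+\Phi_\eta(2M_2)\leqslant2\|M_1\|_*+\mathcal R(\eta;2M_2).$$
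Theorem 4 bounds the last term by $4\min\{\|M_2\|_F^2,\|M_2\|_F^{3/2}\}$. With (7), we get
$$\mathcal R(\eta;M)\leqslant8\mu+4\min\{4\nu\mu,(4\nu\mu)^{3/4}\},$$
which proves the upper bound on $\Gamma_{N,\kappa}$.

For a general spectral rule, (4) gives the bound $\sum_i\min\{|m_i|,|m_i|^2\}$. The rows of $M_1$ are orthogonal to those of $M_2$, and $z\mapsto\min\{\sqrt z,z\}$ is subadditive. So this sum is at most $\sqrt N\|M_1\|_F+\|M_2\|_F^2$, which is at most $4\nu\mathcal R(0)$ by (7).

**Lower bound:** The map $t\mapsto\mathcal R(0;tI)$ is continuous, vanishes at zero, and is unbounded by Theorem 5(b). Taking $\eta=0$ therefore gives $\Gamma_{N,\kappa}(\mu)\geqslant\mu$.

Let $c,C,N_0$ be the constants of Theorem 7 below, and define $d>0$ by $2\kappa^2d^2=\sqrt N\mu$. If $N<N_0$ or $d>CN/2$, the minimum in the statement is $O_\kappa(\mu)$, and we are done. Otherwise use Theorem 7 with
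$$r:=\max\{1,\lfloor d/C\rfloor\},\qquad\theta:=d/\sqrt r .$$
Part (a) of that theorem gives $\mathcal R(0)\leqslant\mu$. If $d<C$, part (c) gives $\sup_\eta\mathcal R(\eta)\geqslant cd^2$. If $d\geqslant C$, then $\theta\geqslant C\sqrt r$, and part (b) gives
$$\sup_\eta\mathcal R(\eta)\geqslant cd\sqrt r\geqslant cd^{3/2}/\sqrt{2C}. \qquad∎$$

These markets have $D=d$ and $F=\kappa d$. Multiplying $(M,A,\eta)$ by a positive scalar rescales $F$ and $\mathcal R$ without changing $D$. Taking $\kappa=3$ and $N$ large, we see that **(3) is sharp up to an absolute constant for every positive pair $(F,D)$**.

## 4 Extremal Markets

We use the family
$$A=B=\operatorname{diag}(\sqrt{\kappa_1},\dots,\sqrt{\kappa_r},1,\dots,1),\qquad M=\theta\operatorname{diag}(\kappa_1,\dots,\kappa_r,0,\dots,0),\tag{8}$$
where $1\leqslant r\leqslant N/2$, $\theta>0$ and $2<\kappa_i\leqslant\kappa$.

### 4.1 Equal Spikes

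**Theorem 7.** *For each $\kappa>2$ there are $c,C>0$ and $N_0\geqslant2$ such that the following holds in (8) when $N\geqslant N_0$ and all $\kappa_i=\kappa$.*

*(a) $\mathcal R(0)\leqslant2\kappa^2r\theta^2/\sqrt N$.*

*(b) If $\theta\geqslant C\sqrt r$, then $\mathcal R(\eta)\geqslant cr\theta$ on an interval of length $c\theta$ inside $[0,2\kappa\sqrt N+\theta]$.*

*(c) If $r=1$ and $\theta\leqslant C$, then $\mathcal R(\eta)\geqslant c\theta^2$ for some $\eta$.*

The proof is given in Supplementary A.2. Take $r=1$ and $C\leqslant\theta\leqslant\sqrt N$. The gain is then at least of order $\sqrt N/\theta$, on an interval whose relative length is at least of order $\theta/\sqrt N$. Hence the order $1/\epsilon$ in Theorem 5(a) cannot be improved.

### 4.2 Distinct Spikes

Distinct spikes create collisions at many separate levels, and a non-monotone filter can use all of them.

**Theorem 8.** *For each $\kappa>2$ there are $c,C,N_0>0$ with the following property. For $N\geqslant N_0$ and every integer $1\leqslant r\leqslant c\sqrt N/\log N$, there is a $\kappa$-market with $F\leqslant C\sqrt r$ in which a filter with values in $\{0,1\}$ earns at least $cr$. In the same market, every monotone filter earns at most $Cr^{3/4}$.*

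The proof is given in Supplementary A.3. Thus the bound $F\sqrt{2D}$ does not extend to all filters. For the largest admissible $r$, the filter beats every LTPSS by a factor of order at least $N^{1/8}/(\log N)^{1/4}$. Like the thresholds in Theorem 7, it is chosen with knowledge of the market.

## 5 Conclusion

Under separable Gaussian noise, the expected return of LTPSS is a non-negative curve with known area and bounded slope. This gives a sharp dimension-free ceiling. For condition numbers at most a fixed $\kappa>2$, it also gives the exact order of the best improvement over LTP-CF. Fractional energies that increase with the singular value cannot exceed this ceiling, while non-monotone energies can.

Our results concern expected returns rather than Sharpe ratios. The model does not cover signals that depend on the noise in the estimation window, such as the lagged returns in the experiments of Lai and Yang [2025]. We do not determine the order of $\Gamma_{N,\kappa}$ for $\kappa\leqslant2$, or its optimal dependence on $\kappa$. Finding the corresponding law for arbitrary filters is another topic for future work.

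## A Supplementary Material

### A.1 Tools for the Markets in (8)

We use three standard facts. Here $Y$ is an $n\times n$ standard Gaussian matrix.

**Fact 1** (Gaussian Poincaré inequality). An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$.

**Fact 2** [Marchenko and Pastur, 1967; Geman, 1980; Vershynin, 2018]. We have $\mathbb E\|Y\|_2\leqslant2\sqrt n$. As $n\to\infty$, in probability, $\|Y\|_2/\sqrt n\to2$ and
$$\operatorname{tr}(z^2nI-Y^\top Y)^{-1}\to\tfrac12\big(1-\sqrt{1-4/z^2}\big),\qquad\forall z>2 .$$

**Fact 3** (the Hanson–Wright inequality with a net argument; see [Vershynin, 2018, Sections 4.4 and 6.2]). Let $G_1,G_2$ be independent $r\times n$ standard Gaussian matrices with $r\leqslant n$, and fix an $n\times n$ matrix $Q$. Then $\mathbb E\|G_1QG_2^\top\|_2\leqslant C_0\sqrt{nr}\|Q\|_2$ with an absolute constant $C_0$. For symmetric $Q$, the same bound holds for $G_1QG_1^\top-(\operatorname{tr}Q)I$.

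The next proposition turns a displacement of singular values into return.

**Proposition 9.** *In a $\kappa$-market, fix a matrix $M'$, integers $k\geqslant0$ and $p\geqslant1$, and $\gamma\geqslant2\kappa$. Suppose that, with probability at least $3/4$,*
$$\min_\pm\sigma_{k+p}(Z\pm M')\geqslant\sigma_{k+1}(Z)+4\gamma .$$
*Let $\bar\sigma:=\mathbb E\sigma_{k+1}(Z)$. Then $\Phi_\eta(M')\geqslant p\gamma/2$ for all $\eta\in[\bar\sigma+\gamma,\bar\sigma+2\gamma]$.*

*Proof.* Let $n_\pm(s)$ and $n_0(s)$ count the singular values of $Z\pm M'$ and $Z$ above $s$. Put
$$\Delta(\eta):=\varphi_\eta(Z+M')+\varphi_\eta(Z-M')-2\varphi_\eta(Z)=\int_\eta^\infty(n_++n_--2n_0)\,ds .$$
Convexity gives $\Delta\geqslant0$, and symmetry gives $\mathbb E\Delta(\eta)=2\Phi_\eta(M')$.

The function $G\mapsto\sigma_{k+1}(Z)$ is $\kappa$-Lipschitz. By Fact 1 and Chebyshev's inequality, $|\sigma_{k+1}(Z)-\bar\sigma|\leqslant\gamma$ with probability at least $3/4$. Hence, with probability at least $1/2$, we have $n_0\leqslant k$ and $n_\pm\geqslant k+p$ throughout $[\bar\sigma+\gamma,\bar\sigma+3\gamma)$. On this event,
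$$\Delta(\eta)\geqslant\Delta(\bar\sigma+3\gamma)+2p\gamma\geqslant2p\gamma.$$
Taking expectations proves the claim. ∎

**Counting singular values.** Let $n:=N-r$, and write
$$G=\begin{pmatrix}G_0&G_1\\G_2^\top&Y\end{pmatrix},\qquad\psi(s):=\operatorname{tr}(s^2I-Y^\top Y)^{-1},\qquad f_i(s):=s\big(\psi(s)-1/\kappa_i\big).$$
Consider $X'=Z+\operatorname{diag}(\kappa_1\theta_1,\dots,\kappa_r\theta_r,0,\dots,0)$. Its number of singular values above $s>0$ equals the number of positive eigenvalues of
$$\begin{pmatrix}-sI&X'\\X'^\top&-sI\end{pmatrix}.$$

For $s>\|Y\|_2$, the principal block belonging to $Y$ is negative definite. Take its Schur complement, and divide the rows and columns belonging to spike $i$ by $\sqrt{\kappa_i}$. By Sylvester's law of inertia, the count equals the number of positive eigenvalues of
$$\begin{pmatrix}\operatorname{diag}(f_i(s))&\operatorname{diag}(\theta_i)\\\operatorname{diag}(\theta_i)&\operatorname{diag}(f_i(s))\end{pmatrix}+\mathcal E(s).\tag{9}$$
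The symmetric matrix $\mathcal E(s)$ does not depend on the $\theta_i$. Its blocks are
$$\begin{aligned}\mathcal E_{11}&=sG_1(s^2I-Y^\top Y)^{-1}G_1^\top-s\psi(s)I,\\ \mathcal E_{22}&=sG_2(s^2I-YY^\top)^{-1}G_2^\top-s\psi(s)I,\\ \mathcal E_{12}&=G_0+G_1Y^\top(s^2I-YY^\top)^{-1}G_2^\top .\end{aligned}$$
Since $Y$ is square, both diagonal blocks have conditional mean zero given $Y$.

**A good event for $Y$.** Put $\kappa_-:=(\kappa+2)/2>2$, and suppose that all $\kappa_i\in[\kappa_-,\kappa]$. The limit in Fact 2 tends to $1/2>1/\kappa_-$ as $z\downarrow2$. So there is $\alpha=\alpha(\kappa)>0$ such that, for large $N$, the event
$$\mathcal Y:=\big\{\|Y\|_2\leqslant(2+\alpha)\sqrt n,\ \ \psi(s_*)>1/\kappa_-\big\},\qquad s_*:=(2+2\alpha)\sqrt n,$$
has probability at least $7/8$.

Fix $Y\in\mathcal Y$. For $0\leqslant z<s$, the derivative of $s/(s^2-z^2)$ in $s$ lies in $[-(s-z)^{-2},0]$. Hence, with $\Lambda:=1+\alpha^{-2}$,
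$$-\Lambda\leqslant f_i'(s)\leqslant-1/\kappa,\qquad\forall s\geqslant s_* .\tag{10}$$
Each $f_i$ therefore has a unique zero $z_i>s_*$, which depends only on $Y$.

For $s\geqslant s_*$, the three matrices
$$s(s^2I-Y^\top Y)^{-1},\qquad s(s^2I-YY^\top)^{-1},\qquad Y^\top(s^2I-YY^\top)^{-1}$$
have spectral norm at most $1/(\alpha\sqrt n)$, and hence Frobenius norm at most $1/\alpha$. Facts 2 and 3, together with the variance formula for Gaussian quadratic forms, give
$$\mathbb E\big[\|\mathcal E(s)\|_2\mid Y\big]\leqslant C_1\sqrt r,\qquad\mathbb E\big[\mathcal E(s)_{ab}^2\mid Y\big]\leqslant2\Lambda\tag{11}$$
for every entry $(a,b)$, where $C_1=C_1(\kappa)$. The level $s$ may depend on $Y$.

### A.2 Proof of Theorem 7

**Part (a):** Let $\tilde x_j$ be the rows of $A^{-1}XB^{-1}$. They have identity covariance. Their means are $\theta e_j$ for $j\leqslant r$ and zero otherwise.

Only the rows $i\leqslant r$ contribute to (5). For such a row, $x_i=\sqrt\kappa B\tilde x_i$. So its contribution is the expectation of (6) with $m=\theta e_i$, $V=I$ and $K=\kappa BK_iB$. Put
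$$W:=y^2I+\sum_{j\neq i}\tilde x_j\tilde x_j^\top,\qquad\chi(t):=\det(I+2tW^{-1})^{-1/2}.$$
Since
$$K^{-1}=\kappa^{-1}\Big(y^2B^{-2}+\sum_{j\ne i}a_j^2\tilde x_j\tilde x_j^\top\Big),$$
we have $\kappa^{-2}W\preceq K^{-1}\preceq W$. Given the other rows, the Gaussian Laplace transform satisfies
$$\mathbb Ee^{-t\tilde x_i^\top K\tilde x_i}\leqslant\det(I+2tK)^{-1/2}\leqslant\chi(t).$$
Thus the contribution of row $i$ is at most
$$\kappa^2\theta^2\,\mathbb E\int_0^\infty e^{-t}\chi(t)\big[(W+2tI)^{-1}\big]_{ii}\,dt .$$

The other rows have mean zero in the columns $i,r+1,\dots,N$. So the law of $W$ is invariant under permutations of these $n+1$ indices. We may therefore bound the expectation by replacing the diagonal entry with the trace divided by $n+1$.

Now $\chi(t)\operatorname{tr}(W+2tI)^{-1}=-\chi'(t)$ and $\chi(t)\geqslant e^{-tN/y^2}$. Hence
$$\int_0^\infty e^{-t}\big(-\chi'(t)\big)\,dt=1-\int_0^\infty e^{-t}\chi(t)\,dt\leqslant\frac N{N+y^2}.$$
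Summing over $i\leqslant r$ and integrating in (5) gives
$$\mathcal R(0)\leqslant\frac{\kappa^2r\theta^2\sqrt N}{n+1}\leqslant\frac{2\kappa^2r\theta^2}{\sqrt N}.$$

**Part (b):** All $f_i$ equal one function $f$, with zero $z_1$. On $\mathcal Y$, put
$$s':=z_1+\frac\theta{4\Lambda},\qquad s'':=z_1+\frac\theta{2\Lambda}.$$
By (10), $f(s')\leqslant-\theta/(4\Lambda\kappa)$ and $f(s'')\geqslant-\theta/2$.

Take $C$ large. By (11) and Markov's inequality, with conditional probability at least $7/8$ both $\|\mathcal E(s')\|_2$ and $\|\mathcal E(s'')\|_2$ are below $\theta/(4\Lambda\kappa)$. On this event:

- For $Z$, the matrix (9) is negative definite at $s'$. Thus $\sigma_1(Z)\leqslant s'$.
- For $Z\pm M$, the first matrix in (9) at $s''$ has the eigenvalue $f(s'')+\theta\geqslant\theta/2$ with multiplicity $r$. Thus $\sigma_r(Z\pm M)>s''$.

Proposition 9 now applies with $k=0$, $p=r$ and $\gamma=\theta/(16\Lambda)$, which is at least $2\kappa$ for large $C$. The claim follows from $\mathcal R(\eta)\geqslant\Phi_\eta(M)$ and $\mathbb E\sigma_1(Z)\leqslant2\kappa\sqrt N$.

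**Part (c):** Fix a level $\eta$ supplied by part (b) for $r=1$ and $\theta=C$. Let $q(z)$ be the mean of $[L_\eta(X)]_{11}$ when $X_{11}$ is set to $\kappa z$. This function does not depend on $\theta$, and $|q|\leqslant1$. It is non-decreasing because $L_\eta$ is a subgradient of a convex function. It is odd, as a sign change of the first row shows. With a standard Gaussian variable $g$,
$$\mathcal R(\eta)=\kappa\theta\,\mathbb Eq(\theta+g).$$

Part (b) gives $\mathbb Eq(C+g)\geqslant c_1$ for some $c_1=c_1(\kappa)>0$. Choose $z_0>0$ with $\mathbb P(C+g>z_0)\leqslant c_1/2$. Then $q(z_0)\geqslant c_1/2$. Writing $\phi$ for the standard Gaussian density, we get
$$\mathbb Eq(\theta+g)=\int_0^\infty q(z)\big(\phi(z-\theta)-\phi(z+\theta)\big)\,dz\geqslant\frac{c_1}2\,\mathbb P(|g-z_0|\leqslant\theta).$$
For $\theta\leqslant C$, this is at least $c_1\phi(z_0+C)\theta$. Decreasing $c$ if necessary completes the proof. ∎

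### A.3 Proof of Theorem 8

Let $\delta:=1/\kappa_--1/\kappa$, and use (8) with
$$\frac1{\kappa_i}:=\frac1\kappa+\frac{(i-1)\delta}r .$$
Let $\theta$ be a large constant depending only on $\kappa$, and put $\gamma:=\theta/(16\Lambda)\geqslant2\kappa$. Assume $r\leqslant\delta\sqrt N/(2\theta\log N)$. Since $D=\theta\sqrt r$ and $F\leqslant\kappa\theta\sqrt r$, Theorem 4 gives the claimed bound for monotone filters.

**Each spike creates a peak of $\mathcal R$.** Fix $j$, and let $M_j$ keep only the $j$-th diagonal entry of $M$. On $\mathcal Y$, consider the three levels
$$s':=z_j+4\gamma,\qquad s'':=z_j+8\gamma,\qquad s''':=z_j+8\gamma\log N .$$
Define the weights
$$w_j:=\frac\theta{4\Lambda\kappa},\qquad w_i:=\theta|i-j|\log N\quad(i\neq j).$$
At each of the three levels, (10) gives $-\frac12\theta\log N\leqslant f_j(s)\leqslant-w_j$. It also gives $f_j(s'')\geqslant-\theta/2$. Moreover, $s\geqslant\sqrt N$ and
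$$f_i(s)=f_j(s)+\frac{s(j-i)\delta}r .$$
So for $i\neq j$, the number $f_i(s)$ has the sign of $j-i$ and satisfies $|f_i(s)|\geqslant w_i$.

Let $P:=\operatorname{diag}(w_1,\dots,w_r,w_1,\dots,w_r)^{-1/2}$, and multiply (9) by $P$ on both sides. We consider $Z$ at $s'$ and $s'''$, and $Z\pm M_j$ at $s''$. In each case, all eigenvalues of the scaled first matrix have modulus at least one. Exactly $2j-2$ of them are positive for $Z$, and exactly $2j-1$ are positive for $Z\pm M_j$.

For large $N$ we have $\sum_{i\neq j}|i-j|^{-1}\leqslant2\log N$. Therefore (11) gives
$$\mathbb E\big[\|P\mathcal E(s)P\|_F^2\mid Y\big]\leqslant2\Lambda\Big(2\sum_i\frac1{w_i}\Big)^2\leqslant\frac{8\Lambda(4\Lambda\kappa+2)^2}{\theta^2}.$$
Choose $\theta$ so that this is at most $1/24$. With conditional probability at least $7/8$, the scaled error has norm below one at all three levels, and so it changes none of the counts. Hence, with probability at least $3/4$,
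$$\sigma_{2j-1}(Z)\leqslant s',\qquad\sigma_{2j-1}(Z\pm M_j)>s'',\qquad\sigma_{2j-2}(Z)>s'''\ \text{ if }j\geqslant2 .\tag{12}$$

Put $\eta_j:=\mathbb E\sigma_{2j-1}(Z)+\gamma$. Proposition 9 with $k=2j-2$ and $p=1$ gives $\Phi_{\eta_j}(M_j)\geqslant\gamma/2$. The function $\Phi_\eta$ is convex and invariant under sign changes of rows. Since $M_j$ is the average of $M$ and a copy of $M$ with all other rows negated,
$$\mathcal R(\eta_j)\geqslant\Phi_{\eta_j}(M)\geqslant\Phi_{\eta_j}(M_j)\geqslant\gamma/2 .$$

**The curve is low between the peaks.** For $j\geqslant2$, (12) implies
$$\eta_{j-1}-\eta_j=\mathbb E\big[\sigma_{2j-3}(Z)-\sigma_{2j-1}(Z)\big]\geqslant\tfrac34(s'''-s')\geqslant3\gamma\log N .$$
Let $\eta_j'$ minimize the continuous function $\mathcal R$ on $[\eta_j,\eta_{j-1}]$. By Proposition 2, for large $N$,
$$\sum_{j=2}^r\mathcal R(\eta_j')\leqslant\frac{F^2}{3\gamma\log N}\leqslant\frac{\kappa^2\theta^2r}{3\gamma\log N}\leqslant\frac{r\gamma}4 .$$

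Finally, let $h$ be the indicator of $(\eta_1,\infty)\cup\bigcup_{j=2}^r(\eta_j,\eta_j']$. Its expected return is
$$\sum_{j=1}^r\mathcal R(\eta_j)-\sum_{j=2}^r\mathcal R(\eta_j')\geqslant\frac{r\gamma}4. \qquad∎$$
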